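# Correlated Stackelberg Equilibrium with Mixed Commitments: Generic Existence and Learning under Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-leader-single-follower (MLSF) game, several leaders commit to strategies and one follower best responds. Since Nash equilibria among the leaders can fail to exist, Yu, Xu and Chen (2022) proposed Correlated Stackelberg Equilibrium (CSE). They showed how to learn it when commitments are pure and the follower has no ties. The non-existence that motivated them, however, arises with mixed commitments. There ties cannot be assumed away, the leaders' losses are discontinuous, and no-regret learning is impossible.

We prove that approximate CSE nevertheless exists in almost every game in which one leader can break the follower's ties. Moreover, a single finitely supported distribution works for all tie-breaking rules. The result applies to two-leader normal-form games of every size. It applies with any number of leaders to security games with malicious defenders, polymatrix games, multi-sender persuasion and polynomial games. Neither genericity nor the condition on the leader can be dropped from the general theorem. Finally, in almost every such game the leaders can learn CSE from noisy bandit feedback against any follower with polynomially sublinear regret.

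## 1 Introduction

In many hierarchical interactions, several self-interested leaders face a common follower. Security agencies commit to randomized patrols against one attacker (Gan et al., 2018), and senders commit to signaling schemes for one receiver (Hossain et al., 2024). A basic difficulty of these MLSF games is that the leaders may have no Nash equilibrium in commitments, called a Nash Stackelberg equilibrium (NSE) (Pang and Fukushima, 2005). With malicious defenders, even an approximate NSE may not exist (Gan et al., 2018).

Yu, Xu and Chen (2022) responded by allowing the leaders to correlate. In their model the follower observes pure actions and has a unique best response. The leaders therefore play a finite game, and a CSE is a correlated equilibrium of that game. This leaves open the setting where the difficulty arose, in which the follower responds to mixed strategies. In that setting, leaders typically want to push the follower to the point of indifference. Yu, Xu and Chen identify such ties as an obstacle to convergence, since the usual tie-breaking conventions give different leaders inconsistent predictions. We ask:

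*When leaders commit to mixed strategies and cannot control how the follower breaks ties, does CSE exist, and can it be learned?*

For one leader the answer is classical: tie-breaking does not affect the value of commitment in generic games (von Stengel and Zamir, 2010). With several leaders, each leader's choice moves the ties that the others face, so a generic game can still present a leader with a degenerate problem.

We give an affirmative answer whenever one leader is *pivotal*, meaning that almost all of its commitments remove the follower's ties. Our contributions are as follows.

(i) We begin with a fixed tie-breaking rule. Approximate CSE can fail to exist, and no-regret learning is impossible on an open set of games. Approximate CSE always exists if ties are broken against a pivotal leader.

(ii) Our main result is that, generically, one distribution is an approximate CSE for all tie-breaking rules simultaneously (Theorems 1 and 2). No relation among the leaders' objectives is assumed. Counterexamples show that the general theorem needs both the pivotal leader and the single follower.

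(iii) We show that such equilibria can be learned from noisy bandit feedback. We assume only a regret bound on the follower's algorithm (Theorem 3).

Two questions remain open. Our existence theorem does not cover unrestricted normal-form games with three or more leaders of comparable size. Our learning algorithm converges, but we do not claim that it is efficient.

## 2 Related Work

**Leader-follower games.** Gan et al. (2018) prove that approximate NSE exists in security games whose defenders prefer an attacked target to be covered. Mutzari et al. (2022) construct robust approximate equilibria for multi-defender security games. For a single leader, Gan et al. (2023) study robustness to approximately optimal responses. Our main theorem is a multi-leader counterpart of the genericity result of von Stengel and Zamir (2010). It perturbs the follower's objective by a multiple of a leader's objective, a device due to Molodtsov in bilevel optimization (see Loridan and Morgan, 1996).

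**Discontinuous games.** The closest general existence result is that of Simon and Zame (1990). It gives a mixed equilibrium for *some* tie-breaking rule, chosen together with the equilibrium. For a given rule, even approximate equilibria can fail to exist (Sion and Wolfe, 1957). Known results for given or arbitrary rules impose conditions on payoffs at the discontinuities, or use the structure of auctions (Reny, 1999; Jackson and Swinkels, 2005; Bich and Laraki, 2017; Carmona and Podczeck, 2018). Another approach allows finitely additive strategies (Hart and Schmeidler, 1989; Khan et al., 2026). We know of no earlier existence theorem for arbitrary tie-breaking in generic general-sum games, even with two leaders.

**Learning equilibria in games.** Bai et al. (2021) and Yu and Chen (2024) study noisy bandit feedback with one leader and pure commitments. Dagan et al. (2024) show that approximate correlated equilibria exist whenever no-regret learning is possible. That hypothesis fails here. We nevertheless borrow the tree and the telescoping sum from their swap-regret reduction, which was found independently by Peng and Rubinstein (2024). We replace its learners by a minimax argument in the style of Hart and Schmeidler (1989).

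## 3 Preliminary

### 3.1 General-sum MLSF games with mixed commitments

There are $m\ge2$ leaders. Leader $i$ chooses a commitment $x_i$ in a compact metric space $X_i$, such as a simplex of mixed strategies. The follower observes $x\in X=\prod_iX_i$ and chooses $b$ in a compact metric space $B$. The losses $l_i:X\times B\to[0,1]$ and $l_f:X\times B\to\mathbb R$ are continuous. For $\delta\ge0$, define
$$\mathrm{Br}^\delta(x)=\{b:\ l_f(x,b)\le\min_{b'}l_f(x,b')+\delta\},$$
$$l_i^{+,\delta}(x)=\max_{b\in \mathrm{Br}^\delta(x)}l_i(x,b),\qquad l_i^{-,\delta}(x)=\min_{b\in \mathrm{Br}^\delta(x)}l_i(x,b).$$
We omit $\delta$ when it is zero. Thus $l_i^+$ and $l_i^-$ are the pessimistic and optimistic losses of leader $i$.

A *tie-breaking rule* $\beta$ is a Borel map that assigns to each $x$ a distribution on $\mathrm{Br}(x)$. It induces expected losses $l_i^\beta$ with $l_i^-\le l_i^\beta\le l_i^+$. A *swap function* is a Borel map $s:X_i\to X_i$.

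**Definition 1 ($\epsilon$-CSE).** A distribution $\chi$ on $X$ is an $\epsilon$-CSE under $\beta$ if, for every $i$ and every swap function $s$,
$$\mathbb E_\chi\, l_i^\beta(x)\le \mathbb E_\chi\, l_i^\beta(s(x_i),x_{-i})+\epsilon .$$

For finite $X_i$ and unique best responses, this is the definition of Yu, Xu and Chen. An $\epsilon$-NSE is an $\epsilon$-CSE supported on one profile.

**Definition 2 (robust $\epsilon$-CSE).** Let
$$\mathrm{gap}^\delta(\chi)=\max_i\Big(\mathbb E_\chi\, l_i^{+,\delta}(x)-\inf_s\mathbb E_\chi\, l_i^{-,\delta}(s(x_i),x_{-i})\Big).$$
A *robust $\epsilon$-CSE* is a finitely supported $\chi$ with $\mathrm{gap}(\chi)<\epsilon$.

Each leader thus expects the worst tie-breaking when it obeys and the best when it deviates. A robust $\epsilon$-CSE is an $\epsilon$-CSE under every rule. It also tolerates small errors by the follower and small changes in all losses (Lemma 1).

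Call $x$ *tie-free* if $l_i^+(x)=l_i^-(x)$ for all $i$.

**Definition 3 (pivotal leader).** Leader 1 is *pivotal* if there is a probability measure $\kappa$ of full support on $X_1$ such that, for every $x_{-1}$, the profile $(x_1,x_{-1})$ is tie-free for $\kappa$-almost every $x_1$.

**Remark.** A pivotal leader need not be able to break ties in its own favor. It may well prefer to keep them.

A *polynomial class* consists of full-dimensional polytopes $X_i\subset\mathbb R^{d_i}$ with $d_i\geq1$, a compact semialgebraic set $B\subset\mathbb R^{d_f}$, and a finite-dimensional linear space $V$ of polynomial functions on $X\times B$. All losses belong to $V$. An abstract finite set $B$ is identified with a standard basis. We write $D=\sum_id_i$, and "almost every $l_f$" refers to Lebesgue measure on $V$.

### 3.2 Learning CSE

In round $t$, the leaders publicly commit to $x^t$ and the follower chooses $b^t$. Leader $i$ observes a noisy loss $\xi_i^t\in[0,1]$ with conditional mean $l_i(x^t,b^t)$. It knows none of the loss functions and need not observe $b^t$. The follower's regret and the leaders' swap Stackelberg-regrets are
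$$R_f(T)=\sum_{t\le T}\Big(l_f(x^t,b^t)-\min_bl_f(x^t,b)\Big),$$
$$R_i(T)=\sum_{t\le T}l_i(x^t,b^t)-\min_s\sum_{t\le T}l_i^-(s(x_i^t),x_{-i}^t).$$
Let $\bar\chi_T$ be the empirical distribution of $x^1,\dots,x^T$. Our goal is $R_i(T)=o(T)$ and $\mathrm{gap}(\bar\chi_T)\to0$.

## 4 Warm-up: a fixed tie-breaking rule

### 4.1 What fails with mixed commitments

Consider two leaders with two actions each, so that $X_1=X_2=[0,1]$. In the game $G_\alpha$, the follower has actions $\mathsf L,\mathsf M,\mathsf R$ with respective losses $u$, $0$ and $\frac12-u$, where $u=x_2-x_1-\alpha$. The leaders' losses are $l_1=\mathbb I\{b=\mathsf M\}$ and $l_2=1-l_1$. Leader 1 is pivotal.

**Proposition 1.** *Under uniform tie-breaking, $G_0$ has no $\epsilon$-CSE for $\epsilon<1/42$.*

This is the game of Sion and Wolfe (1957) written as an MLSF game. The next two failures hold on an open set, so genericity cannot remove them.

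**Proposition 2.** *Every $2\times2\times3$ normal-form game sufficiently close to $G_{-1/4}$ has the following properties under every tie-breaking rule.*

1. *There is no $\frac13$-NSE.*
2. *For every $T$, there is a random sequence of commitments of leader 1 against which every algorithm of leader 2 has expected external regret at least $T/3$.*

Both proofs are in Appendix B.

### 4.2 Existence when ties are broken against one leader

**Proposition 3.** *If leader 1 is pivotal and $l_1^\beta=l_1^+$, then an $\epsilon$-CSE under $\beta$ exists for every $\epsilon>0$.*

*Proof sketch.* Fix independent distributions for leaders $2,\dots,m$. Leader 1 has a nearly optimal reply that is almost surely tie-free. For that reply, the other leaders' true losses equal their optimistic losses. Optimistic losses are lower semicontinuous, so a minimax argument applies to these leaders. Repeating it along a tree of depth $H$ controls swap deviations up to $1/H$. Appendix C gives the full proof.

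## 5 MLSF games with arbitrary tie-breaking

### 5.1 Generic existence of robust CSE

Given a game, let $G^\theta$ be the game in which the follower's loss is replaced by $l_f+\theta l_1$.

**Theorem 1.** *For every continuous MLSF game there is a countable set $\Theta_0\subset\mathbb R$ with the following property. If $\theta\notin\Theta_0$ and leader 1 is pivotal in $G^\theta$, then $G^\theta$ has a robust $\epsilon$-CSE for every $\epsilon>0$.*

*Proof sketch.* The construction behind Proposition 3 already withstands optimistic deviations by leaders $2,\dots,m$. Only leader 1 might gain by creating ties. It is not enough to observe that this gain vanishes for generic $\theta$ against a fixed distribution, because the distribution depends on $\theta$.

Instead, take an open set $U$ of strategies of the other leaders. Let $S^+(\theta)$ and $S^-(\theta)$ be the suprema over $U$ of leader 1's pessimistic and optimistic best-reply losses. For $\theta<\theta'$,
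$$S^+(\theta')\le S^-(\theta)\le S^+(\theta).$$
So $S^+=S^-$ outside a countable set, simultaneously for all $U$ in a countable base. Consequently, wherever the other leaders are, an arbitrarily small move by them nearly eliminates leader 1's gain from ties. By semicontinuity, a small enough move preserves all other incentives. Appendix D gives the full proof.

**Theorem 2.** *Fix a polynomial class and leader losses $l_1,\dots,l_m\in V$. Suppose that leader 1 is pivotal for almost every $l_f$. Then, for almost every $l_f$, the game has a robust $\epsilon$-CSE for every $\epsilon>0$. The hypothesis holds in each of the following classes.*

*(a) **Normal-form games** in which leader $i$ mixes over $n_i\ge2$ actions and $n_1>\sum_{j\ge2}(n_j-1)$. After relabeling, this includes two-leader games of every size.*

*(b) **Security games**, for any $m$. Here $B$ is a finite set of targets, $X_i\subseteq[0,1]^B$, and losses have the form $\alpha_b+\gamma_b\prod_j(1-x_{j,b})$. The signs of $\gamma_b$ are unrestricted, so defenders may be malicious.*

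*(c) **Polymatrix games** centered on the follower, for any $m$. Here $B$ is finite, the $x_j$ are mixed strategies, and losses have the form $\sum_jx_j^\top M_jb$.*

*(d) **Multi-sender persuasion**, for any $m$, with finitely many states $\omega$, signals and receiver actions. Here $x_j(\sigma_j\mid\omega)$ is a signaling scheme, $b$ maps signal profiles to actions, and losses have the form $\sum_{\omega,\sigma}v(\omega,b(\sigma))\prod_jx_j(\sigma_j\mid\omega)$. The prior is absorbed into $v$.*

*(e) **Polynomial games**, for any $m$ and any compact semialgebraic $B$. Here $V$ consists of all polynomials of degree at most $r$, where $r>D-d_1$.*

**Corollary 1.** *Fix any number of leaders, with $X_i$ and $B$ as in a polynomial class. For every $\epsilon>0$, the games with a robust $\epsilon$-CSE are open and dense among all continuous games in the supremum norm.*

See Appendix E for the proofs.

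### 5.2 The hypotheses are needed

Proposition 1 shows that the exceptional games cannot be removed. The other two hypotheses are also needed.

**Proposition 4.**

1. *There are a two-leader polynomial class, leader losses and a nonempty open set of $l_f\in V$ for which no $\epsilon$-CSE with $\epsilon<1/10$ exists, when ties are broken by a fixed order on $B$.*
2. *Suppose that there are two followers, each with a loss that depends only on $x$ and its own action. Then a nonempty open set of two-leader normal-form games has no robust $\frac13$-CSE, although leader 1 is pivotal.*

The proof is in Appendix F.

### 5.3 Learning with noisy bandit feedback

Fix a polynomial class and $\rho\in(0,1)$. We allow any follower with $R_f(T)=O(T^\rho)$, including one that resolves near-ties adversarially. Since $l_f$ is linear in finitely many known features, a linear bandit algorithm achieves this with high probability for any $\rho>1/2$ (Abbasi-Yadkori et al., 2011).

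The leaders cannot rely on no-regret algorithms, by Proposition 2. Algorithm 1 instead plays on a coarse grid and guards against deviations to a much finer one. Set
$$e_1=(D+1)^2,\qquad e_2=D(e_1+4),\qquad e_3=\Big\lceil\frac{e_1+e_2+7}{1-\rho}\Big\rceil .$$
Fix nets $C_i^k\subseteq F_i^k\subset X_i$ of radii $1/k$ and $k^{-(e_1+4)}$. Choose them so that $C^k=\prod_iC_i^k$ has $O(k^D)$ points and $F^k=\prod_iF_i^k$ has $O(k^{e_2})$ points.

> **Algorithm 1: Two-grid learning.** In epoch $k=1,2,\dots$:
>
> 1. The leaders play each $x\in F^k$ for $k^{e_3}$ rounds, in a fixed order. Leader $i$ rounds its average loss at $x$ to a multiple $\hat l_i(x)$ of $1/k$.
> 2. Each leader announces its table $\hat l_i$ in binary, using two fixed commitments as digits.
> 3. Using the same deterministic linear programming routine, each leader finds a distribution $\chi_k$ on $C^k$ that minimizes
> $$\widehat{\mathrm{gap}}(\chi)=\max_i\ \max_{s:C_i^k\to F_i^k}\mathbb E_\chi\big[\hat l_i(x)-\hat l_i(s(x_i),x_{-i})\big].$$
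> 4. The leaders play each $x\in C^k$ for $\lfloor k^{e_2+e_3+1}\chi_k(x)\rfloor$ rounds, in a fixed order.

The algorithm needs no mediator, although it reveals each leader's estimates to the others. Its rate depends on the quantity
$$g(\delta)=\inf\{\mathrm{gap}^\delta(\chi):\ \chi\text{ finitely supported}\}.$$

**Theorem 3.** *Fix $l_1,\dots,l_m\in V$ and let $c=1/(5(e_2+e_3+2))$. For almost every $l_f$ and every follower algorithm, almost surely on the event $R_f(T)=O(T^\rho)$, Algorithm 1 satisfies*
$$\max\Big\{\mathrm{gap}(\bar\chi_T),\ \max_i\frac{R_i(T)}T\Big\}\le g(T^{-c})+O(T^{-c}).$$
*The implied constant may depend on the game and the sample path.*

*Proof sketch.* Exploration could miss a profitable deviation that lies in a very thin region. Against the coarse grid, only polynomially many patterns of losses are possible. Monotonicity in $\theta$ and the Borel–Cantelli lemma then show that, in almost every game, every deviation is eventually nearly dominated by a point of the fine grid. Appendix G gives the full proof.

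In the games of Theorem 2, Lemma 1(c) gives $g(\delta)\to0$ as $\delta\to0$. We obtain the following.

**Corollary 2.** *For almost every $l_f$ in each class of Theorem 2, almost surely on the event $R_f(T)=O(T^\rho)$, every leader has $R_i(T)=o(T)$ and $\mathrm{gap}(\bar\chi_T)\to0$.*

## 6 Conclusion

When one leader is pivotal, correlation generically restores approximate equilibrium in MLSF games with mixed commitments. The equilibrium does not depend on tie-breaking, and it can be learned while the follower is also learning. Three questions remain: 1) Does generic existence hold for all normal-form games with three or more leaders? 2) How fast does $g(\delta)$ vanish in a typical game? 3) Can the leaders' randomizations be made independent?

## Societal impact

This work is theoretical. It suggests that agencies with conflicting goals can usually find stable joint plans without predicting how an adversary resolves indifference. Stability among the leaders does not imply a good outcome for the follower or the public.

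## A Basic lemmas

We abbreviate upper and lower semicontinuous as usc and lsc. For a compact metric space $Y$, let $\mathcal P(Y)$ be its Borel probability measures with the weak topology. This space is compact and metrizable, and finitely supported measures are dense in it. Mixtures and products of measures are continuous operations.

**Lemma 1.**

*(a) $l_i^{+,\delta}(x)$ is usc and $l_i^{-,\delta}(x)$ is lsc in $(x,\delta)$.*

*(b) Let $f$ be bounded and usc on a product $Y\times Z$ of compact metric spaces. Then $\int f(y,\cdot)\,d\mu$ is usc in $(y,\mu)$, and its maximum over $y$ is usc in $\mu$. The same holds with lsc and minimum.*

*(c) For finitely supported $\chi$, $\mathrm{gap}^\delta(\chi)\to\mathrm{gap}(\chi)$ as $\delta\to0$. The games in which $\chi$ is a robust $\epsilon$-CSE form an open set.*

*Proof.* Part (a) holds because $\{(x,\delta,b):b\in\mathrm{Br}^\delta(x)\}$ is closed and $B$ is compact. Part (b) follows from the portmanteau theorem, applied to the product of $\mu$ and the point mass at $y$, and from compactness of $Y$.

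For (c), the infimum over $s$ is a minimum over a finite power of $X_i$. Hence $\mathrm{gap}^\delta(\chi)$ is usc in $\delta$. It is also nondecreasing, which gives the limit. If every loss changes by at most $\gamma$, the new best responses lie in $\mathrm{Br}^{2\gamma}$. The new gap is therefore at most $\mathrm{gap}^{2\gamma}(\chi)+2\gamma$. ∎

**Lemma 2.** *If $b\in\mathrm{Br}^\delta(x)$ and $b'$ minimizes $l_f(x,\cdot)+\tau l_i(x,\cdot)$, where $\tau\in\mathbb R$, then $\tau\,(l_i(x,b')-l_i(x,b))\le\delta$.*

*Proof.* The left side is at most $l_f(x,b)-l_f(x,b')\le\delta$. ∎

**Lemma 3.** *Let $E\subseteq V$ be Borel and let $A:\mathbb R^N\to V$ be linear. If $\{a:l_f+Aa\in E\}$ is null for every $l_f\in V$, then $E$ is null.*

*Proof.* By translation invariance, $\mathrm{vol}(E)=\int_{[0,1]^N}\mathrm{vol}(E-Aa)\,da$. This is zero by Tonelli's theorem. ∎

We also use the following standard facts (Basu et al., 2006).

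- Sets defined by first-order formulas over the reals are semialgebraic.
- For a semialgebraic subset of $\mathbb R^N$, being null, having empty interior and having dimension below $N$ are equivalent.
- Projections do not increase dimension. A semialgebraic set whose fibers over $\mathbb R^N$ have dimension at most $N'$ has dimension at most $N+N'$.
- For fixed $N$, any $M$ polynomials of bounded degree in $N$ variables realize $O(M^N)$ sign patterns.

## B Proofs of Propositions 1 and 2

**Proposition 1.** Let $K=1-2l_1^\beta$. It equals $-1$ when $x_1<x_2<x_1+\frac12$, equals $0$ when $x_2\in\{x_1,x_1+\frac12\}$, and equals $1$ otherwise. Sion and Wolfe (1957) prove that, over Borel probability measures,
$$\sup_{\mu_1}\inf_{\mu_2}\iint K\,d\mu_1d\mu_2=\tfrac13,\qquad \inf_{\mu_2}\sup_{\mu_1}\iint K\,d\mu_1d\mu_2=\tfrac37 .$$
Apply these identities to the marginals of an $\epsilon$-CSE $\chi$. Constant swap functions give $\frac37-2\epsilon\le\mathbb E_\chi K\le\frac13+2\epsilon$. Hence $\epsilon\ge1/42$. ∎

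**Proposition 2.** In $G_{-1/4}$, action $\mathsf M$ is strictly best when $|x_1-x_2|<\frac14$ and is not a best response when $|x_1-x_2|>\frac14$. Perturb all losses by at most a small $\gamma$.

For part 1, fix any profile. Leader 2 can obtain loss at most $\gamma$ by playing $x_1$. Leader 1 can do so by moving to distance at least $\frac12$ from $x_2$. Their current losses sum to at least $1-2\gamma$, so one of them gains at least $\frac12-2\gamma>\frac13$.

Part 2 uses the threshold argument of Littlestone (1988). For each $w\in[0.4,0.6]$, the intermediate value theorem gives a commitment $x^\uparrow(w)$ near $w+\frac14$ at which $\mathsf L$ and $\mathsf M$ tie against $x_2=w$. The difference of their losses is increasing in $x_2$. So $\mathsf M$ is not a best response for $x_2<w$, and it is the unique one for $w<x_2\le0.6$. Symmetrically, there is $x^\downarrow(w)$ for which $\mathsf M$ is not a best response for $x_2>w$ and is the unique one for $0.4\le x_2<w$.

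Start with $I_1=[0.4,0.6]$, and let $w<w'$ trisect $I_t$. With probability $\frac12$, play $x^\uparrow(w')$ and let $I_{t+1}$ be the upper third. Otherwise play $x^\downarrow(w)$ and let $I_{t+1}$ be the lower third. In each round, leader 2 obtains $\mathsf M$ with probability at most $\frac12$. The midpoint of $I_{T+1}$ obtains $\mathsf M$ in every round. The expected regret is at least $(\frac12-2\gamma)T$. ∎

## C Proof of Proposition 3

### C.1 A minimax lemma

**Lemma 4.** *Let $\mathcal F$ be a family of bounded usc functions on a compact metric space $Y$. Suppose that for every $\pi\in\mathcal P(Y)$, some $f\in\mathcal F$ has $\int f\,d\pi\le0$. Then, for every $\eta>0$, some finite convex combination from $\mathcal F$ with positive rational weights is below $\eta$ everywhere.*

*Proof.* The open sets $\{\pi:\int f\,d\pi<\eta\}$ cover $\mathcal P(Y)$. Let $f_1,\dots,f_N$ give a finite subcover, and put
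$$K=\Big\{a\in\mathbb R^N:\ \text{there is }\pi\text{ with }a_r\le\textstyle\int f_r\,d\pi\text{ for all }r\Big\}.$$
This set is convex and downward closed. It is closed by compactness and upper semicontinuity, and it omits $(\eta,\dots,\eta)$. Strict separation gives a probability vector $p$ with $\sup_{a\in K}\langle p,a\rangle<\eta$. Taking point masses for $\pi$ gives $\sup_y\sum_rp_rf_r(y)<\eta$. A nearby positive rational $p$ also works. ∎

### C.2 Plans

A *plan* of depth $H$ consists of:

- a finite rooted tree with all leaves at depth $H$, and a rational distribution $p$ on its leaves;
- a commitment $y_z\in X_1$ for each leaf $z$;
- a *labeling* $w$, which assigns measures $w_j^v\in\mathcal P(X_j)$, $j\ge2$, to each non-root node $v$.

Write $v\preceq z$ if $v$ is a non-root node on the path to $z$, including $z$ itself. Put
$$\bar w_j^z=\frac1H\sum_{v\preceq z}w_j^v,\qquad \mu_z=\bigotimes_{j\ge2}\bar w_j^z .$$
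The distribution $\chi(w)$ draws $z\sim p$, sets $x_1=y_z$ and draws $x_{-1}\sim\mu_z$.

For $j\ge2$, let $L_j^z(y)$ be the expectation of $l_j^-$ when $x_1=y_z$, $x_j=y$, and the remaining $x_k\sim\bar w_k^z$ are independent. Define
$$P_i(w)=\mathbb E_{\chi(w)}\,l_i^+,\qquad Q_j(w)=\frac1H\sum_{v\ne\text{root}}\ \min_{y\in X_j}\sum_{z\succeq v}p_zL_j^z(y)\quad(j\ge2),$$
$$Q_1^\pm(w)=\sum_zp_z\inf_{y\in X_1}\int l_1^\pm(y,\cdot)\,d\mu_z .$$
For $j\ge2$ and any swap function $s$,
$$\mathbb E_{\chi(w)}\,l_j^-(s(x_j),x_{-j})=\frac1H\sum_{v\neq\text{root}}\int\sum_{z\succeq v}p_zL_j^z(s(x_j))\,dw_j^v(x_j)\ \ge\ Q_j(w).\tag{1}$$
Conditioning on the leaf gives
$$\mathbb E_{\chi(w)}\,l_1^\pm(s(x_1),x_{-1})\ge Q_1^\pm(w).\tag{2}$$
By Lemma 1, each $P_i$ is usc in $w$, while each $Q_j$ and $Q_1^-$ are lsc in $w$.

**Lemma 5.** *If leader 1 is pivotal, then for every $H$ and $\eta>0$ there is a plan of depth $H$ with*
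$$P_1\le Q_1^++\eta,\qquad P_j\le Q_j+\eta+1/H\quad(j\ge2).$$

*Proof.* Let $\mathcal N=\prod_{j\ge2}\mathcal P(X_j)$. We take nodes to be sequences in $\mathcal N$ of length at most $H$, each labeled by its last entry. We will select a finite subtree.

*Leaves.* Let $z=(\nu^1,\dots,\nu^H)\in\mathcal N^H$. By Fubini's theorem, $\kappa$-almost every $y$ makes $(y,x_{-1})$ tie-free for $\mu_z$-almost every $x_{-1}$. Such $y$ are dense in $X_1$. The function $y\mapsto\int l_1^+(y,\cdot)\,d\mu_z$ is usc, so it is less than its infimum plus $\eta$ on a nonempty open set. Choose $y_z$ with both properties.

This ensures $P_1\le Q_1^++\eta$ for any subtree and any $p$. It also defines the lsc functions $L_j^z$.

*Internal nodes.* By backward induction, we assign to every sequence $v$ of length less than $H$ a finitely supported rational distribution for the next entry $\nu$. Suppose this has been done for longer sequences. Each $(v,\nu)$ then determines a finitely supported distribution of leaves.

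Let $Y$ be the disjoint union of $X_2,\dots,X_m$. Define a bounded usc function on $Y$ by
$$f_\nu(y)=\mathbb E\Big[\int L_j^z\,d\nu_j-L_j^z(y)\ \Big|\ (v,\nu)\Big],\qquad y\in X_j .$$
Given $\pi\in\mathcal P(Y)$, let $\nu_j$ be its conditional distribution on $X_j$, chosen arbitrarily if $\pi(X_j)=0$. Then $\int f_\nu\,d\pi=0$. Lemma 4 therefore gives a distribution of $\nu$ with
$$\mathbb E\Big[\int L_j^z\,d\nu_j\ \Big|\ v\Big]\le\min_{y\in X_j}\mathbb E\big[L_j^z(y)\mid v\big]+\eta\qquad\text{for all }j\ge2.\tag{3}$$
Starting at the empty sequence produces a finite tree and a rational $p$.

*Telescoping.* Fix $j\ge2$ and put
$$a_h=\mathbb E\int L_j^z\,d\nu_j^h,\qquad q_h=\mathbb E\Big[\min_y\mathbb E\big[L_j^z(y)\mid\nu^1,\dots,\nu^h\big]\Big].$$
Play is almost surely tie-free, so $P_j=\frac1H\sum_{h=1}^Ha_h$. By definition, $Q_j=\frac1H\sum_{h=1}^Hq_h$. Inequality (3) gives $a_h\le q_{h-1}+\eta$ for $h\ge2$. Since $a_1\le1$ and $q_H\ge0$, we obtain $P_j\le Q_j+\eta+1/H$. ∎

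To prove Proposition 3, recall that $l_1^\beta=l_1^+$ and $l_j^-\le l_j^\beta\le l_j^+$. By (1), (2) and Lemma 5, $\chi(w)$ is an $(\eta+1/H)$-CSE under $\beta$. ∎

## D Proof of Theorem 1

### D.1 The exceptional set

Up to isomorphism, there are countably many finite trees with rational leaf distributions. For each of them the space of labelings is compact and metrizable. Fix a countable base of nonempty open sets for this space.

The quantities $Q_1^\pm$ do not involve the commitments $y_z$. Write $Q_1^\pm(w;\theta)$ for their values in $G^\theta$. For a base set $U$, define
$$S_U^\pm(\theta)=\sup_{w\in U}Q_1^\pm(w;\theta).$$
Let $\theta<\theta'$. Apply Lemma 2 in $G^\theta$ with $\delta=0$ and $\tau=\theta'-\theta$. It shows that $l_1^+$ in $G^{\theta'}$ is pointwise at most $l_1^-$ in $G^\theta$. Therefore
$$S_U^+(\theta')\le S_U^-(\theta)\le S_U^+(\theta).$$
In particular, $S_U^+$ is nonincreasing and has countably many discontinuities. At every other point,
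$$S_U^-(\theta)=S_U^+(\theta).\tag{4}$$
Let $\Theta_0$ be the union of these discontinuities over all trees, rational leaf distributions and base sets. It is countable.

### D.2 Removing leader 1's gain from ties

Fix $\theta\notin\Theta_0$ for which leader 1 is pivotal, and work in $G^\theta$. Take a plan from Lemma 5, with labeling $w$. Keep its tree, its distribution $p$ and its commitments $y_z$ fixed.

The functions $P_1$ and $P_j-Q_j$ are usc. Hence there is a base set $U\ni w$ such that every $w'\in U$ satisfies
$$P_1(w')<P_1(w)+\eta,\qquad P_j(w')-Q_j(w')<2\eta+1/H\quad(j\ge2).$$
By (4) and Lemma 5,
$$\sup_{w'\in U}Q_1^-(w')=\sup_{w'\in U}Q_1^+(w')\ge Q_1^+(w)\ge P_1(w)-\eta .$$
So the set $\{w'\in U:Q_1^-(w')>P_1(w)-2\eta\}$ is nonempty. It is open because $Q_1^-$ is lsc. It therefore contains a labeling $w'$ whose measures are all finitely supported.

Then $\chi(w')$ is finitely supported and $P_1(w')-Q_1^-(w')<3\eta$. By (1) and (2),
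$$\mathrm{gap}(\chi(w'))<3\eta+1/H .$$
Choosing $\eta$ small and $H$ large completes the proof. ∎

## E Proofs of Theorem 2 and Corollary 1

Let $\mathcal G\subseteq V$ be the set of $l_f$ for which a robust $\epsilon$-CSE exists for every $\epsilon>0$. By Lemma 1(c), it is a countable intersection of open sets. Let $V_0$ be a Borel set with null complement on which leader 1 is pivotal. By Theorem 1, the set $\{\theta:l_f+\theta l_1\in V_0\setminus\mathcal G\}$ is countable for each $l_f$. Lemma 3 shows that $V_0\setminus\mathcal G$ is null. This proves the first assertion of Theorem 2.

We now verify the five classes, taking $\kappa$ to be uniform on $X_1$.

**Lemma 6.** *Let $W$ be a space of polynomials in $x_1$ of dimension $N>D-d_1$. Suppose that $V$ contains $\phi(x_1)b_r$ for every $\phi\in W$ and every coordinate $b_r$ of $b$. Then leader 1 is pivotal for almost every $l_f$.*

*Proof.* Call $(y_1,\dots,y_N)\in X_1^N$ an *interpolation tuple* if its points are rational and evaluation at them is a bijection $W\to\mathbb R^N$. The evaluation determinant is a nonzero polynomial, so every ball in $X_1$ contains such a tuple.

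Fix one tuple, and take $\phi_k\in W$ with $\phi_k(y_{k'})=\mathbb I\{k=k'\}$. Let $E$ be the semialgebraic set of $l_f$ for which some $x_{-1}$ has $|\mathrm{Br}(y_k,x_{-1})|>1$ for all $k$. For a fixed $l_f$, consider the perturbations
$$l_f+\sum_{k=1}^N\phi_k(x_1)\langle a_k,b\rangle,\qquad a_k\in\mathbb R^{d_f}.$$
At $(y_k,x_{-1})$, the follower's optimal loss is a concave function of $a_k$ alone. Every best response is a supergradient of this function. Multiple best responses therefore occur only on a null set of $a_k$. This set is semialgebraic, so its dimension is at most $d_f-1$.

It follows that the pairs $(x_{-1},a)$ with multiple best responses at all $N$ points form a set of dimension at most
$$D-d_1+N(d_f-1)<Nd_f .$$
Its projection onto $a$ is null. By Lemma 3, $E$ is null.

Discard $E$ for each of the countably many interpolation tuples. For any remaining $l_f$ and any $x_{-1}$, the set $\{x_1:|\mathrm{Br}(x_1,x_{-1})|>1\}$ contains no ball. Being semialgebraic, it is null. ∎

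**(a)** Apply Lemma 6 to the affine functions on $X_1$, for which $N=n_1$.

**(b)** For almost every $l_f$, the coefficients $\alpha_b$ are distinct. Given $x_{-1}$, the difference between the follower's losses at two targets is affine in $x_1$. It equals $\alpha_b-\alpha_{b'}\neq0$ at the all-ones vector, so its zero set in $X_1$ is null.

**(c)** For almost every $M_1$ and all $b\ne b'$, the function $x_1^\top M_1(b-b')$ is nonconstant on the simplex. Its level sets are null.

**(d)** For almost every $v$, the values $v(\omega,\cdot)$ are distinct for each $\omega$. Fix $x_{-1}$ and a signal profile $\sigma$. If $\prod_{j\ge2}x_j(\sigma_j\mid\omega)=0$ for all $\omega$, then $b(\sigma)$ affects no player's loss. Otherwise, the follower's loss difference between any two actions at $\sigma$ is a nonzero linear function of $(x_1(\sigma_1\mid\omega))_\omega$. It vanishes only on a null set.

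**(e)** Apply Lemma 6 to the polynomials of degree less than $r$ in one coordinate of $x_1$. ∎

In Corollary 1, openness is Lemma 1(c). Density follows from the Stone–Weierstrass theorem and case (e). ∎

## F Proof of Proposition 4

**Part 1.** Let $X_1=X_2=[-1,1]$ and $B=\{(0,0),(2,0),(0,2),(2,1),(1,2)\}$, with ties broken in this order. Take
$$V=\mathrm{span}\{1,b_1,b_2,\langle x,b\rangle\},\qquad l_1=1-\frac{b_1+2b_2}5,\qquad l_2=1-\frac{2b_1+b_2}5 .$$
Up to a constant and a positive factor, every $l_f\in V$ near $-\langle x,b\rangle$ equals $-\langle u,b\rangle$, where $u=x-x^*$ for some $x^*$ near zero.

Let each leader separately deviate to $u_i=\gamma$, and let $\gamma\downarrow0$. In terms of the payoffs $5(1-l_i)$, we obtain the following.

| Profile | Response | Sum of payoffs | Sum of limiting deviation payoffs |
|---|---|---|---|
| $u_1,u_2\le0$ | $(0,0)$ | 0 | 4 |
| exactly one $u_i>0$ | $(2,0)$ or $(0,2)$ | 6 | 7 |
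| $u_1,u_2>0$ | $(2,1)$ or $(1,2)$ | 9 | 10 |

By dominated convergence, the two limiting reductions in loss sum to at least $1/5$ under every $\chi$. Hence $\epsilon\ge1/10$.

**Part 2.** Parametrize each leader's mixtures of two actions by $[-1,1]$. Follower $r\in\{1,2\}$ chooses $b_r=\pm1$ and loses $-b_rf_r(x)$, where $f_1=x_2+x_1$ and $f_2=x_2-x_1$. Here $\mathrm{Br}(x)$ is the product of the two best-response sets. Let $l_1=\mathbb I\{b_1\ne b_2\}$ and $l_2=1-l_1$.

Perturb all losses by at most a small $\gamma$. The new functions $f_r$ are affine in each variable, and their partial derivatives keep their signs. In particular, leader 1 is pivotal. By the implicit function theorem, the $f_r$ have a common zero $x^*$ near the origin.

On the line $x_1=x_1^*$, the two functions have the same sign, so $l_1^-\le\gamma$. On the line $x_2=x_2^*$, they have opposite signs, so $l_2^-\le\gamma$. Both bounds also hold at $x^*$, where every response is optimal. Since $l_1^++l_2^+\ge1-2\gamma$ everywhere, every $\chi$ has gap at least $\frac12-2\gamma$. ∎

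## G Proof of Theorem 3

Put $\tau_k=k^{-(e_1+2)}$ and $\delta_k=\tau_k/k$.

### G.1 Near-ties on the coarse grid

**Lemma 7.** *For almost every $l_f$, the following hold for all $i$ and all large $k$.*

*(a) $l_i^{+,\delta_k}(x)\le l_i^{-,\delta_k}(x)+3/k$ for every $x\in C^k$.*

*(b) For every $y\in X_i$ there is $y'\in X_i$ such that $l_i^{+,\delta_k}(y',x_{-i})\le l_i^{-,\delta_k}(y,x_{-i})+3/k$ for all $x_{-i}\in C_{-i}^k$.*

*Proof.* Fix $i$ and $l_f$. Let $u_\theta$ be leader $i$'s pessimistic loss when the follower's loss is $l_f+\theta l_i$. By Lemma 2, $u_\theta$ is nonincreasing in $\theta$. The same lemma shows that, in the game with parameter $\theta$,
$$l_i^{+,\delta_k}\le u_{\theta-\tau_k}+1/k,\qquad u_{\theta+\tau_k}\le l_i^{-,\delta_k}+1/k.\tag{5}$$

Define the *pattern* of $(y,\theta)$ to be the vector
$$v(y,\theta)=\big(\lceil k\,u_\theta(y,x_{-i})\rceil/k\big)_{x_{-i}\in C^k_{-i}}.$$
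It is determined by the truth values of $u_\theta(y,x_{-i})\le r$ for $x_{-i}\in C^k_{-i}$ and $r\in\{0,1/k,\dots,1\}$. These are $O(k^{D+1})$ instances of one fixed semialgebraic relation. Since $(y,\theta)$ has at most $D+1$ coordinates, there are $O(k^{e_1})$ patterns.

Consider the sets
$$\{\theta:\ v(y',\theta)\le v\text{ for some }y'\in X_i\}\qquad\text{and}\qquad\{\theta:\ u_\theta(x)\le r\},$$
where $v$ ranges over patterns, $x\in C^k$ and $r\in\{0,1/k,\dots,1\}$. There are $O(k^{e_1})$ such sets. Each is upward closed, so it has at most one boundary point. The parameters within $\tau_k$ of a boundary point have measure $O(k^{-2})$. By the Borel–Cantelli lemma, for almost every $\theta$ and all large $k$, each of these sets that contains $\theta+\tau_k$ also contains $\theta-\tau_k$.

Apply this to the pattern $v(y,\theta+\tau_k)$. We obtain $y'$ with
$$u_{\theta-\tau_k}(y',\cdot)\le u_{\theta+\tau_k}(y,\cdot)+1/k\quad\text{on }C^k_{-i}.$$
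Together with (5), this gives (b). The second family of sets gives (a) in the same way.

For fixed $i$ and $k$, conditions (a) and (b) are semialgebraic in $l_f$. The set where they fail infinitely often is therefore Borel, and it is null by Lemma 3. ∎

### G.2 Accuracy of the estimates

Epoch $k$ has $k^{e_2+e_3+1}(1+O(1/k))$ rounds and ends at time $T_k=\Theta(k^{e_2+e_3+2})$. Its empirical distribution is within $O(1/k)$ of $\chi_k$ in total variation. On the event $R_f(T)=O(T^\rho)$, the number of its rounds with $b^t\notin\mathrm{Br}^{\delta_k/2}(x^t)$ is at most
$$2R_f(T_k)/\delta_k=O\big(k^{\rho(e_2+e_3+2)+e_1+3}\big)=O(k^{e_3-2}).\tag{6}$$

By Azuma's inequality, a leader's average noise in one exploration block exceeds $1/k$ in absolute value with probability at most $2\exp(-k^{e_3-2}/2)$. These probabilities are summable over leaders, blocks and epochs. Combining this with (6) and the rounding error, almost surely for all large $k$,
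$$l_i^{-,\delta_k/2}-3/k\ \le\ \hat l_i\ \le\ l_i^{+,\delta_k/2}+3/k\qquad\text{on }F^k.\tag{7}$$

### G.3 Bound for one epoch

All losses are $\Lambda$-Lipschitz in $x$ for some $\Lambda$. If $\|x-x'\|\le\gamma$, then $\mathrm{Br}^\delta(x')\subseteq\mathrm{Br}^{\delta+2\Lambda\gamma}(x)$. Hence
$$l_i^{+,\delta}(x')\le l_i^{+,\delta+2\Lambda\gamma}(x)+\Lambda\gamma,\qquad l_i^{-,\delta}(x')\ge l_i^{-,\delta+2\Lambda\gamma}(x)-\Lambda\gamma.\tag{8}$$

First we show that the linear program has a good solution. Take any finitely supported $\chi$ and round each coordinate to its coarse net, obtaining $\chi'$. A swap function for $\chi'$, composed with the rounding, is a swap function for $\chi$. Rounding moves profiles by $O(1/k)$. So (7) and (8) give
$$\widehat{\mathrm{gap}}(\chi')\le\mathrm{gap}^{k^{-1/2}}(\chi)+O(1/k)$$
for large $k$, uniformly in $\chi$. Therefore $\widehat{\mathrm{gap}}(\chi_k)\le g(k^{-1/2})+O(1/k)$.

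Next we show that the estimated gap controls the true one. Lemma 7(a) and (7) give $l_i^{+,\delta_k}\le\hat l_i+6/k$ on $C^k$. Given $y\in X_i$, take $y'$ from Lemma 7(b), and let $y''\in F_i^k$ be a nearest point to it. We have $\|y'-y''\|\le\delta_k/k$. By (7) and (8), for large $k$ and all $x_{-i}\in C_{-i}^k$,
$$\hat l_i(y'',x_{-i})\le l_i^{+,\delta_k}(y',x_{-i})+O(1/k)\le l_i^{-,\delta_k}(y,x_{-i})+O(1/k).$$
Replacing each value $y$ of a swap function by $y''$, we conclude that
$$\mathrm{gap}^{\delta_k}(\chi_k)\le\widehat{\mathrm{gap}}(\chi_k)+O(1/k)\le g(k^{-1/2})+O(1/k).\tag{9}$$

### G.4 Summing over epochs

By (6), (9) and the total variation bound in G.2, the gap of epoch $k$'s empirical distribution is at most $g(k^{-1/2})+O(1/k)$. The same bound holds for each leader's average swap Stackelberg-regret in that epoch.

Let $T_K<T\le T_{K+1}$. The epochs $k\le\sqrt K$ and epoch $K+1$ contribute an $O(1/K)$ fraction of the first $T$ rounds. The gap is convex in the distribution, and swap regret is subadditive over epochs. Both quantities in the theorem are therefore at most $g(K^{-1/4})+O(K^{-1/2})$. Since $K=\Theta(T^{5c})$, we have $K^{-1/4}\le T^{-c}$ for large $T$, and the theorem follows. ∎
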